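# Estimating Lipschitz-Killing curvatures on a fixed mesh: consistency, minimum variance and normal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random field thresholds for brain maps depend on the Lipschitz-Killing curvatures (LKCs) of the search region, which Taylor and Worsley (2007) estimate from normalized residuals on a mesh. Their consistency theorem uses data-dependent meshes, and their variance formula is heuristic. We consider $C^3$ Gaussian noise with non-degenerate derivative on a $D$-dimensional polyhedron, sufficiently fine quasi-uniform meshes chosen in advance, and any number $\nu>D$ of residual degrees of freedom. We prove that their estimator converges almost surely and in mean as the mesh size $h$ decreases, and that the limit has uniformly minimum variance among unbiased estimators. With spherical simplices in place of flat ones, it becomes the minimum variance unbiased estimator of the LKC of the interpolated field, which is within $O(h^2)$ of the true LKC.

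For white noise smoothed by a rapidly decaying kernel and $\nu\ge 10D+4$, we find the variance of the spherical estimator up to $O(M/\nu^2)$, where $M$ is the size of the region. If the leading term has order $M/\nu$, the estimator is within $O((\nu M)^{-1/2})$ of a normal law in total variation. Both bounds are uniform in the mesh. For Gaussian correlation, the published heuristic variance of the volume term is asymptotically too large by the factor $2(D+1)/(D+2)$.

## 1 Introduction

In a typical study of cortical thickness, a few hundred subjects are measured at the vertices of one triangular mesh. The mesh is fixed before the analysis begins, and the threshold for detecting an effect must be estimated from these measurements. The usual model on a $D$-dimensional search region $S$ is

$$Y_i(s)=x_i\beta(s)+Z_i(s)\sigma(s),\qquad i=1,\dots,n. \tag{1}$$

The design matrix $X$, with rows $x_i$, has full column rank $p$, leaving $\nu=n-p$ degrees of freedom. The $Z_i$ are independent copies of a centred Gaussian field $Z$ with unit variance. The functions $\beta$ and $\sigma>0$ and the correlation of $Z$ are unknown. For a test statistic field, the expected Euler characteristic (EC) of the excursion set above $t$ is $\sum_d\mathcal L_d(S)\rho_d(t)$. The densities $\rho_d$ and the term $\mathcal L_0(S)$ are known, so the task is to estimate the LKCs $\mathcal L_1(S),\dots,\mathcal L_D(S)$.

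Let $u(s)$ be the vector of least squares residuals at $s$, scaled to unit length. Following Worsley et al. (1999), Taylor and Worsley (2007) move each vertex $s$ to $u(s)$ and compute the intrinsic volumes $\mu_d$ of the resulting flat complex. Their Theorem 2 says that, along a suitable *random* sequence of meshes, this converges to an unbiased limit $\mu_d(u(S))$. Their Appendix A.5 points to fixed meshes at a fixed sample size as a difficult case. For the variance they give a heuristic, for $d=D$ only.

One of our ideas can already be seen when $D=1$. For points $s_1<s_2<\cdots$ in an interval, their estimator and our modification are

$$\widehat{\mathcal L}_1=\sum_j\|u(s_{j+1})-u(s_j)\|,\qquad \widetilde{\mathcal L}_1=\sum_j\arccos\{u(s_j)^\top u(s_{j+1})\}.$$

The arc cosine of a sample correlation is unbiased for that of the true correlation (Harley 1956). So the mean of $\widetilde{\mathcal L}_1$ does not depend on $\nu\ge2$. The reason is that $\widetilde{\mathcal L}_1/\pi$ is the number of sign changes of one residual field, averaged over all rotations of the residual space. In higher dimensions the sign changes become ECs of common zero sets. We control both the mesh error and the sampling error by asking how these ECs respond when one vertex is moved.

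Several related results are known. Cheeger et al. (1984) and Fu (1993) prove convergence of curvatures for polyhedral approximations of a fixed smooth manifold. Krishnan et al. (2017) treat random embeddings observed on the continuum, and we borrow their use of ECs of common zeros to study the mean. Telschow and Schwartzman (2022) prove a central limit theorem for a continuum estimator on a fixed region with $D\le2$. The Hermite projection estimator of Telschow et al. (2023) is unbiased and asymptotically normal when the mean and variance are known, under moment conditions on the number of critical points. That paper also observes the bias of the Taylor–Worsley estimator on a finite mesh. Telschow and Davenport (2023) give a consistent estimator based on the exact derivatives of kernel-smoothed data. We know of no earlier minimum variance property for LKC estimation, nor of a normal approximation uniform in the mesh, the sample size and the region.

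Section 2 sets out the assumptions, and Section 3 states the three theorems. Section 4 specializes them to the volume term and to 3D. All proofs are in the Appendix.

## 2 The search region, the mesh and the LKC

### 2.1 Assumptions

Let $S\subset\mathbb R^{D'}$ be the union of a finite simplicial complex of dimension $D\ge1$. We call its closed simplices, of all dimensions, *cells*, and write $M$ for their number. Compact smooth manifolds, with or without boundary, can be brought to this form by a smooth triangulation. Fix $A\ge1$, and let a dot denote a spatial derivative.

**(A1)** Each $k$-dimensional cell $T$ has diameter at most $A$ and $k$-volume at least $1/A$. The field $Z$ is continuous on $S$ and has $C^3$ paths on each cell. Moreover $\mathbb E\|Z\|_{C^2(T)}^2\le A$, and the eigenvalues of $\Lambda=\operatorname{Var}(\dot Z)$ along $T$ are at least $1/A$.

**(A2)** A *mesh of size $h$* is a non-random simplicial subdivision $\mathcal S$ of the cells. In each $k$-dimensional cell, every $k$-simplex of $\mathcal S$ has diameter at most $h$ and volume at least $h^k/A$.

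The next assumption is needed only for the variance and the normal approximation.

**(A3)** We have $Z(s)=\int\kappa(s,x)W(dx)$ for a white noise $W$ on $\mathbb R^{D'}$. For every $b>0$ there is an $A_b$ such that $\int_{\|x-s\|>R}\kappa(s,x)^2dx\le A_bR^{-b}$ for all $s\in S$ and $R\ge1$. Every unit ball meets at most $A$ cells.

No stationarity is assumed. On any one region, (A3) follows from the Karhunen–Loève expansion. Its purpose is to give constants that remain valid as the region grows.

The constants $C$ and $h_0>0$ depend only on $D$ and $A$, and under (A3) also on $D'$ and the $A_b$. Further dependence is shown by subscripts. **They never depend on $\nu$, $M$ or the mesh.** Throughout, $1\le d\le D$. The LKC of a cell is its intrinsic volume in the metric $\Lambda$, and $\mathcal L_d(S)$ is obtained by additivity.

After an orthogonal change of coordinates we may write $u=\mathbf Z/\|\mathbf Z\|$, where $\mathbf Z=(Z_1,\dots,Z_\nu)^\top$ consists of independent copies of $Z$. Almost surely, $\mathbf Z$ has no zeros if $\nu>D$, and $u$ is an immersion on every cell if $\nu>2D$. Both facts follow from Bulinskaya's lemma (Adler and Taylor 2007, Lemma 11.2.10).

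### 2.2 Intrinsic volumes as averaged Euler characteristics

Write $\varphi$ for the EC, $G_j$ for a $j\times\nu$ standard Gaussian matrix, and $\mathbb E_G$ for expectation over that matrix alone. We use two classical Crofton formulas (Federer 1959; Fu 1990; Adler and Taylor 2007, Chapter 13). If $F\subset\mathbb R^\nu$ is a flat or spherical simplex, then

$$\mu_d(F)=b_d\,\mathbb E_G\int_{\mathbb R^d}\varphi\{x\in F:G_dx=y\}\,dy. \tag{2}$$

If $w$ is a $C^3$ immersion of a simplex $T$, of dimension at most $D$, into the unit sphere, then

$$\mu_d(w(T))=\sum_j a_{dj}\,\mathbb E_G\,\varphi\{s\in T:G_jw(s)=0\}. \tag{3}$$

The sum is over $j=d,d+2,\ldots$ with $j\le D$, and the left side is computed in the pulled-back metric. The constants $b_d$ and $a_{dj}$ are universal. For example, $a_{11}=\pi$, $a_{13}=\pi/2$, $a_{22}=2\pi$ and $a_{33}=\pi^2$.

For every $\nu>D$ we put

$$\mu_d(u(S))=\sum_j a_{dj}\,\mathbb E_G\,\varphi\{s\in S:G_ju(s)=0\}. \tag{4}$$

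When $\nu>2D$ this is the usual intrinsic volume. When $D<\nu\le2D$ the map $u$ may be singular, and (4) serves as the definition. Appendix A.4 shows that it is well defined and integrable.

## 3 Sample estimators of LKC

### 3.1 Flat and spherical simplices

For a simplex $F$ of $\mathcal S$, let $\widehat F$ be the convex hull of the values of $u$ at its vertices. Let $\widetilde F$ be the radial projection of $\widehat F$ to the unit sphere. Define

$$\widehat{\mathcal L}_d=\sum_{\dim F\ge d}(-1)^{\dim F-d}\mu_d(\widehat F),\qquad \widetilde{\mathcal L}_d=\sum_{\dim F\ge d}(-1)^{\dim F-d}\mu_d(\widetilde F). \tag{5}$$

The first is the Taylor–Worsley estimator. Let $\mathcal L_d(\mathcal S)$ be the second expression evaluated at unit vectors whose inner products are the true correlations. This is the LKC of the field obtained by interpolating $Z$ linearly and rescaling to unit variance.

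The spherical simplices are almost surely non-degenerate if $\nu>D$ and $Z$ has a non-singular covariance matrix on the vertices of each simplex. Under (A1) and (A2), the latter condition holds for $h\le h_0$.

### 3.2 Consistency

**Theorem 1.** *Assume (A1) and (A2), and let $\nu>D$.*

*(a) Along every sequence of meshes with $h\to0$, both $\widehat{\mathcal L}_d$ and $\widetilde{\mathcal L}_d$ converge almost surely to $\mu_d(u(S))$.*

*(b) For $h\le h_0$, and any $0<\gamma\le2$ with $\gamma<\nu-D$,*

$$\mathbb E\big|\widetilde{\mathcal L}_d-\mu_d(u(S))\big|\le CMh^2,\qquad \mathbb E\big|\widehat{\mathcal L}_d-\mu_d(u(S))\big|\le C_\gamma Mh^\gamma.$$

The meshes in (a) need not be nested, and $h$ may decrease arbitrarily slowly. For $\nu>2D$, part (a) is close to a pathwise application of Fu (1993). The additional content is the range $D<\nu\le2D$ and the bounds in mean, uniform in $\nu$. The proof estimates the chance that a mesh misreads a zero set. Mischaikow and Wanner (2007) gave estimates of this kind for nodal domains in one and two dimensions.

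### 3.3 Bias and minimum variance

An estimator is *UMVU* if it is unbiased throughout a model and, at every law in the model, no other such estimator has smaller variance.

**Theorem 2.** *Let $\nu>D$.*

*(a) Let $\mathcal S$ be any finite simplicial complex of dimension $D$. Observe (1) at its vertices, assuming only that the covariance matrix is non-singular on each simplex. Then $\widetilde{\mathcal L}_d$ is UMVU for $\mathcal L_d(\mathcal S)$.*

*(b) Observe (1) on all of $S$, assuming that $\beta$ and $\sigma$ are $C^3$ on each cell and that (A1) holds for some $A$. Then $\mu_d(u(S))$ is UMVU for $\mathcal L_d(S)$.*

For a single simplex, the unbiasedness in (a) is a case of Theorem 3.5 of Götze et al. (2019). The restriction $\nu>D$ cannot be removed from (b). Otherwise $u$ takes values in a sphere of dimension less than $D$, and its image has no $D$-dimensional volume.

Under (A1) and (A2), Theorems 1 and 2 give

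$$|\mathcal L_d(\mathcal S)-\mathcal L_d(S)|\le CMh^2,\qquad h\le h_0. \tag{6}$$

This order is attained. For equally spaced points on an interval and correlation $e^{-s^2/2}$, the ratio $\mathcal L_1(\mathcal S)/\mathcal L_1(S)$ equals $h^{-1}\arccos e^{-h^2/2}=1-h^2/12+O(h^4)$.

### 3.4 Variance and normal approximation

Let $\Sigma$ be the covariance matrix of $Z$ at the vertices. Write $\mathcal L_d(\mathcal S)=\Psi(\Sigma)$, where $\Psi$ is extended to general covariance matrices by first converting them to correlations. Let $\nabla\Psi$ be its symmetric matrix gradient, and put

$$\tau^2=2\operatorname{tr}\{(\nabla\Psi(\Sigma)\,\Sigma)^2\}. \tag{7}$$

Then $\tau^2/\nu$ is the Cramér–Rao bound based on the residuals.

**Theorem 3.** *Assume (A1)–(A3), $h\le h_0$ and $\nu\ge10D+4$. Then $\tau^2\le CM$ and*

$$\frac{\tau^2}{\nu}\le\operatorname{Var}(\widetilde{\mathcal L}_d)\le\frac{\tau^2}{\nu}+\frac{CM}{\nu^2}. \tag{8}$$

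*If $\tau>0$, the total variation distance to the standard normal law satisfies*

$$d_{TV}\left(\frac{\widetilde{\mathcal L}_d-\mathcal L_d(\mathcal S)}{\operatorname{sd}(\widetilde{\mathcal L}_d)},\,N(0,1)\right)\le\frac{M}{\tau^2}\,\frac{C}{\sqrt{\nu M}}. \tag{9}$$

*As $h\to0$, $\tau^2$ has a limit. With this limit, the same statements hold for $\mu_d(u(S))$, centred at $\mathcal L_d(S)$.*

Suppose that $\tau^2/M$ stays bounded away from zero. Then (9) gives asymptotic normality whenever $\nu M\to\infty$, even if $\nu$ is fixed. If also $\nu Mh^4\to0$, then Theorem 1(b) and (6) allow us to centre at the true $\mathcal L_d(S)$. They also allow us to replace $\widetilde{\mathcal L}_d$ by $\widehat{\mathcal L}_d$ in the numerator.

We do not claim that $10D+4$ is the smallest possible threshold, or that (8) and (9) hold for the flat estimator on a given mesh.

## 4 Two special cases

### 4.1 The volume term

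**Corollary 1.** *Let $S=[0,k]^D$ for an integer $k$, with each unit cube divided into the standard $D!$ simplices. Let $Z$ have correlation $\exp(-\|s_1-s_2\|^2/2)$, and let the meshes satisfy (A2). As $\nu\to\infty$, $k\to\infty$ and $h\to0$, at any relative rates,*

$$\frac{\operatorname{Var}(\widetilde{\mathcal L}_D)}{\mathcal L_D(S)^2}\sim\frac{\operatorname{Var}(\mu_D(u(S)))}{\mathcal L_D(S)^2}\sim\frac{D(D+2)\pi^{D/2}}{8\nu\,\mathcal L_D(S)}.$$

For the same correlation, equation (22) of Taylor and Worsley (2007) has $D(D+1)/4$ in place of $D(D+2)/8$. Its order is therefore correct. Its constant is too large by a factor of $3/2$ in 2D and $8/5$ in 3D.

### 4.2 The 3D case

Little needs to change in a program for $\widehat{\mathcal L}_d$. Lengths, areas, volumes and dihedral angles are replaced by their spherical versions, and one curvature term is added:

$$\mu_1(\text{spherical tetrahedron})=\sum_{\text{edges}}\text{length}\times\frac{\pi-\text{dihedral angle}}{2\pi}+\frac{3}{2\pi}\,\text{volume}.$$

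On a triangulated surface, $\widetilde{\mathcal L}_2$ is the sum of the angular excesses of the spherical triangles.

## A Appendix

### A.1 The estimators as averages over level sets

Let $I$ denote piecewise linear interpolation on the mesh. For a union $B$ of mesh simplices, let $B^{<j}$ be the union of its simplices of dimension less than $j$.

Suppose $g:S\to\mathbb R^j$ is affine on each simplex. By Carathéodory's theorem, the boundary of $g(F)$ in $\mathbb R^j$ lies in $g(F^{<j})$. Hence, if $y\notin g(S^{<j})$, the level set meets the relative interior of $F$ exactly when $y\in g(F)$. The intersection is then an open convex cell of dimension $\dim F-j$, so

$$\varphi\{g=y\}=\sum_F(-1)^{\dim F-j}\,1\{y\in g(F)\}. \tag{10}$$

At $y=0$, this is unchanged when the vertex values are multiplied by positive numbers. Put $\bar u=Iu/\|Iu\|$. From (2), (3) and (10),

$$\widehat{\mathcal L}_d=b_d\,\mathbb E_G\int\varphi\{G_dIu=y\}\,dy, \tag{11}$$

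$$\widetilde{\mathcal L}_d=\sum_ja_{dj}\,\mathbb E_G\,\varphi\{G_jI\mathbf Z=0\}=b_d\,\mathbb E_G\int\varphi\{G_d\bar u=y\}\,dy. \tag{12}$$

The first equality in (12) uses the fact that $j-d$ is even. The second holds because both sides are additive and agree on each simplex.

For a function $U$ of $\mathbf Z$, let $\mathcal RU$ be the average of $U(O\mathbf Z)$ over a uniformly distributed $\nu\times\nu$ orthogonal matrix $O$. This is conditional expectation given the rotation-invariant events. Put $f_j=(Z_1,\dots,Z_j)^\top$. The first $j$ rows of $O$ and the matrix $G_j$ have identically distributed kernels, so

$$\widetilde{\mathcal L}_d=\sum_ja_{dj}\,\mathcal R\varphi\{If_j=0\},\qquad\mu_d(u(S))=\sum_ja_{dj}\,\mathcal R\varphi\{f_j=0\}. \tag{13}$$

Finally, $1_S=\sum_Tc_T1_T$, where $c_T=\sum_{T'\supseteq T}(-1)^{\dim T'-\dim T}$ and the sums run over cells. Since $\sum_T|c_T|\le2^{D+1}M$, it suffices to prove Theorem 1 on one cell.

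### A.2 Moving one vertex

Fix a cell $T$ and a mesh of size $h\le1$. For a vertex $v\in T$ we use the following notation:

- $\lambda_v$ is its piecewise linear hat function.
- $B_v$ is the union of the simplices in $T$ that contain $v$.
- $T_v$ is the smallest face of $T$ containing $v$, and $k_v=\dim T_v$.
- For a linear map $L$ into $\mathbb R^j$, $\operatorname{sv}_v(L)$ is the $j$th largest singular value of its restriction to the directions of $T_v$. It is zero if $k_v<j$.

By (A2), $\lambda_v$ is $C/h$-Lipschitz on $T$, the set $B_v$ contains at most $C$ simplices, and

$$\sum_{v\in T}h^{k_v}\le C. \tag{14}$$

Call two maps *$\delta$-close* on a set if their difference is bounded by $\delta$ and is $\delta/h$-Lipschitz there. By Taylor's theorem, $If$ is $C\|f\|_{C^2}h^2$-close to $f$ on $T$.

The variables $Z(v)$ and $\dot Z(v)$ are independent, because $Z$ has constant variance. So for $h\le h_0$, the vector formed by $Z(v)$ and the derivative of $IZ$ on a top-dimensional simplex of $B_v$ has covariance eigenvalues at least $1/(2A)$. This gives the non-singularity asserted in Section 3.1.

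**Lemma 1.** *(a) Let $g_0,g_1:T\to\mathbb R^j$ be continuous and equal where $\lambda_v=0$. Suppose that, for some linear $L$, both $g_0-L$ and $g_1-L$ have Lipschitz constant less than $\operatorname{sv}_v(L)$ on $B_v$. Then $\{g_0=y\}$ and $\{g_1=y\}$ are homeomorphic for every $y$.*

*(b) Let $g$ be $\delta$-close to an affine map $\ell$ into $\mathbb R^j$ on a mesh simplex $F$. If $\operatorname{dist}(y,\ell(F^{<j}))>2\delta$, then $F\cap\{g=y\}$ and $F\cap\{\ell=y\}$ are homeomorphic.*

*Proof.* (a) Choose a $j$-dimensional space $E$ of directions of $T_v$ on which $\|Le\|\ge\operatorname{sv}_v(L)\|e\|$. Both maps are injective on each slice $B_v\cap(x+E)$.

If $\lambda_v(s)>0$, the smallest face of $T$ containing $s$ contains $T_v$. Thus $\Omega=\{\lambda_v>0\}\cap(x+E)$ is open in $x+E$, and $g_0=g_1$ on $\partial\Omega$. The Brouwer degree depends only on boundary values, and an injection has degree $\pm1$ at each point of the image of $\Omega$. Hence $g_0(\Omega)=g_1(\Omega)$.

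Let $\Pi$ be orthogonal projection along $E$. We have shown that the continuous injections $(\Pi,g_0)$ and $(\Pi,g_1)$ of $B_v$ have the same image. Composing the first with the inverse of the second gives a homeomorphism of $B_v$ that fixes every point where $\lambda_v=0$. Extended by the identity to $T$, it carries $\{g_0=y\}$ onto $\{g_1=y\}$.

(b) We may assume $\delta>0$. Let $B$ be the closed ball of radius $2\delta$ about $y$. For each face $F'$ of $F$, this ball is either disjoint from $\ell(F')$ or inside its interior. If it misses $\ell(F)$, both level sets are empty.

Otherwise the polytopes $P_z=F\cap\{\ell=z\}$, $z\in B$, have the same face lattice, and their vertices are affine functions of $z$. Matching their barycentric subdivisions gives a homeomorphism $\psi:P_y\times B\to F\cap\ell^{-1}(B)$ that is affine in $z$ and satisfies $\ell(\psi(x,z))=z$. Since $F$ has diameter at most $h$, the map $\psi(x,\cdot)$ is $h/(4\delta)$-Lipschitz. Therefore

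$$z\mapsto y-(g-\ell)(\psi(x,z))$$

is a contraction of $B$. Its fixed point $z(x)$ is continuous in $x$, and $x\mapsto\psi(x,z(x))$ is the required homeomorphism. ∎

Call a continuous map *tame* if, in barycentric coordinates on each simplex, its graph is semialgebraic with complexity bounded in terms of $D$. The ECs of its level sets in a simplex are then bounded by $C$ in absolute value (Basu et al. 2006, Chapter 7). Piecewise linear maps and $G_d\bar u$ are tame.

**Lemma 2.** *For tame $g_0,g_1:T\to\mathbb R^j$ we can write*

$$\varphi\{g_1=y\}-\varphi\{g_0=y\}=\sum_v\Delta_v(y),$$

*where $|\Delta_v|\le C$ and $\Delta_v$ vanishes outside the convex hull of $g_0(B_v)\cup g_1(B_v)$. If both maps are $\delta$-close on $B_v$ to an affine map $\ell$ with linear part $L$, then $\Delta_v(y)=0$ unless*

$$\operatorname{sv}_v(L)\le C\delta/h\quad\text{and}\quad\operatorname{dist}(y,\ell(B_v^{<j}))\le C\delta.$$

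*Proof.* Order the vertices and pass from $g_0$ to $g_1$ through the tame maps

$$g_0+\Big(\sum_{w\le v}\lambda_w\Big)(g_1-g_0). \tag{15}$$

Let $\Delta_v(y)$ be the change in EC at step $v$. This step alters the map only in $B_v$, so additivity gives the first two assertions. Under the closeness hypothesis, all the maps (15) are $C\delta$-close to $\ell$ on $B_v$. If the first displayed inequality fails, apply Lemma 1(a). If the second fails, apply Lemma 1(b) to every simplex in $B_v$ and use additivity. ∎

### A.3 Two elementary estimates

**Lemma 3.** *(a) Let $j\le k\le D$, and let $H$ be an invertible $k\times k$ matrix. Consider the $j\times k$ matrices $\Gamma$ with $\|\Gamma\|\le t$ for which the $j$th singular value of $\Gamma H$ is at most $tx$. They form a set of Lebesgue measure at most*

$$Ct^{jk}x^{k-j+1}\|H\|^{j-1}/|\det H|.$$

*(b) Let $\Gamma$ have density at most $Ce^{-\|x\|^2/C}$. Let $\xi_0\ge1$ be independent of $\Gamma$, and put $\xi=\xi_0+\|\Gamma\|$. Suppose the sets $E_t$ increase with $t\ge1$, and $E_t\cap\{\|x\|\le t\}$ has measure at most $\epsilon t^c$. Then, for $a\ge0$,*

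$$\mathbb E(\xi^a1\{\Gamma\in E_\xi\})\le C_{a,c}\,\epsilon\,\mathbb E\xi_0^{a+c}.$$

*Proof.* In (a), some row of $\Gamma H$ lies within $\sqrt j\,tx$ of the span of the others. Given those others, it lies in a set of volume at most $C(t\|H\|)^{j-1}(tx)^{k-j+1}$. Change variables in that row and integrate over the rest.

In (b), condition on $\xi_0$ and split according to $i\le\|\Gamma\|<i+1$. This gives the bound $C\epsilon\sum_{i\ge0}e^{-i^2/C}(\xi_0+i+1)^{a+c}$. ∎

For $\delta\le h$ and $t\ge1$, let $E(t,\delta)$ be the set of coefficients $(a,L)$ of affine maps $\ell(s)=a+L(s-v)$ such that

$$\|L\|\le t,\qquad\operatorname{sv}_v(L)\le th,\qquad\operatorname{dist}(0,\ell(B_v^{<j}))\le t\delta.$$

Given $L$, the admissible $a$ have volume at most $Ct^j\delta h^{j-1}$. By Lemma 3(a), the admissible $L$ have measure at most $Ct^{jD}h^{k_v-j+1}$. This last bound is trivially true when $k_v<j$. Thus, for some $c=c(D)$,

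$$|E(t,\delta)|\le Ct^c\,\delta\,h^{k_v}. \tag{16}$$

### A.4 Proof of Theorem 1: spherical simplices

Work on one cell and put $f=f_j$. Let $\mathcal S_l$ be the $2^l$-fold edgewise subdivision of $\mathcal S$ (Edelsbrunner and Grayson 2000). These subdivisions are nested, and they satisfy (A2) with size $h_l=D2^{-l}h$ and constant $D^DA$. We take $h_0$ small enough to serve for them too. Let $I_l$ be interpolation on $\mathcal S_l$, and put $\varphi_l=\varphi\{I_lf=0\}$.

At any point $v$, regress $f$ on $\Gamma=(f(v),\dot f(v))$. By (A1) and Cauchy–Schwarz, the regression functions have $C^2$ norm at most $C$. Hence

$$1+\|f\|_{C^2}\le C(\xi_0+\|\Gamma\|),$$

where $\xi_0\ge1$ is independent of $\Gamma$. Every moment of $\xi_0$ is bounded, by Fernique's theorem. So Lemma 3(b) is available.

Apply Lemma 2 on $\mathcal S_{l+1}$ to $I_lf$ and $I_{l+1}f$, taking for $\ell$ the first-order Taylor polynomial of $f$ at $v$. If $\Delta_v(0)\ne0$, then $\Gamma\in E(C(1+\|f\|_{C^2}),h_{l+1}^2)$. By (16), this has probability at most $Ch_l^{k_v+2}$. Summing with (14),

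$$\mathbb E|\varphi_{l+1}-\varphi_l|\le Ch_l^2. \tag{17}$$

We also need a bound that does not depend on the positions of the vertices. Put $\zeta=1+\|f\|_{C^2}$. Call a vertex of a mesh of size $h$ *critical* if

$$\|f(v)\|\le C\zeta h\quad\text{and}\quad\operatorname{sv}_v(\dot f(v))\le C\zeta h,$$

with $C$ large. Only critical vertices can have $\Delta_v(0)\neq0$. With a larger $C$, both inequalities extend to all points of $T_v$ within distance $h$ of $v$. By (A2), a mesh with $2^{-i-1}<h\le2^{-i}$ therefore has at most

$$K_i=C\sum_{T'}2^{i\dim T'}\,\big|\{s\in T':\|f(s)\|\le C\zeta2^{-i},\ \operatorname{sv}_{T'}(\dot f(s))\le C\zeta2^{-i}\}\big|$$

critical vertices. Here the sum is over the faces of $T$, and the volume and the $j$th singular value are taken along $T'$. By Lemma 3, each $s$ belongs to the displayed set with probability at most $C2^{-i(\dim T'+1)}$. Hence $\mathbb EK_i\le C2^{-i}$.

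Almost surely, then, $\mathcal S_l$ has no critical vertex for large $l$. For such $l$, pass from $f$ to $I_lf$ as in (15). At each step, either neither map vanishes in $B_v$ or Lemma 1(a) applies. Thus $\{f=0\}$ is homeomorphic to $\{I_lf=0\}$. Its EC is therefore well defined, and it is additive over cells by the Mayer–Vietoris sequence.

Summing over $l$ now gives

$$\mathbb E|\varphi_0-\varphi\{f=0\}|\le Ch^2,\qquad|\varphi_0-\varphi\{f=0\}|\le C\sum_{i:\,2^{-i}\le Ch}K_i.$$

Apply $\mathcal R$ and use (13). The first inequality proves the integrability of (4) and the spherical half of Theorem 1(b). The second proves almost sure convergence, since $\sum_i\mathcal RK_i$ has finite mean. ∎

### A.5 Proof of Theorem 1: flat simplices

Write $G=G_d$ and apply Lemma 2 to $GIu$ and $G\bar u$. By (11) and (12), on one cell,

$$|\widehat{\mathcal L}_d-\widetilde{\mathcal L}_d|\le C\sum_ve_v,\qquad e_v=\mathbb E_G\int|\Delta_v(y)|\,dy.$$

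Put

$$\Xi=1+\Big(\nu^{-1}\sum_i\|Z_i\|_{C^2(T)}^2\Big)^{1/2},\qquad\rho=\frac{\|\mathbf Z(v)\|}{\sqrt\nu},\qquad\omega=\frac\Xi\rho\ge1.$$

Each moment of $\Xi$ is bounded uniformly in $\nu$. The values of $u$ at the vertices of $B_v$, together with the range of $\dot u(v)$, span a space of dimension at most $C$. Let $\eta$ be one plus the norm of $G$ on that space. Both maps are bounded by $\eta$ on $B_v$, so $e_v\le C\,\mathbb E_G\eta^d\le C$ in all cases.

Suppose now that $\omega h$ is below a sufficiently small constant. Within distance $2h$ of $v$ we have $\|\mathbf Z\|\ge\|\mathbf Z(v)\|/2$. The first two derivatives of $u$ are then bounded there by $C\omega$ and $C\omega^2$. On each simplex,

$$1-\|Iu\|^2=\sum_{w<w'}\lambda_w\lambda_{w'}\|u(w)-u(w')\|^2.$$

It follows that both $Iu$ and $\bar u$ are $C\omega^2h^2$-close on $B_v$ to the first-order Taylor polynomial of $u$ at $v$. Lemma 2, with $\delta=C\eta\omega^2h^2$, confines $y$ to a set of volume at most $C\eta^d(\omega h)^{d+1}$. It gives

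$$e_v\le C(\omega h)^{d+1}\,\mathbb E_G\big(\eta^d\,1\{\operatorname{sv}_v(G\dot u(v))\le C\eta\omega^2h\}\big). \tag{18}$$

If $k_v<d$, this is at most $C(\omega h)^{k_v+2}$.

Write the Jacobian of $u$ along $T_v$ at $v$ as $\rho^{-k_v}\Theta$, with $\Theta=1$ if $k_v=0$. The derivative $\dot u$ is the projection of $\dot{\mathbf Z}/\|\mathbf Z\|$ orthogonal to $\mathbf Z$. So $\Theta$ is independent of $\rho$, and $\Theta^2$ is distributed as

$$\det(\Lambda|_{T_v})\prod_{i=1}^{k_v}\frac{\chi^2_{\nu-i}}{\nu},$$

with independent factors.

If $k_v\ge d$, put $q=k_v-d+1$. Apply Lemma 3, taking for $\Gamma$ the restriction of $G$ to the range of $\dot u(v)|_{T_v}$. The expectation in (18) is at most

$$C(\omega^2h)^q\,\omega^{d-1}\rho^{k_v}/\Theta=C(\omega h)^q\,\Xi^{k_v}/\Theta.$$

It is also at most $C$, so we may raise this bound to the power $\alpha=1-(2-\gamma)/(2D)\in(0,1]$. Note that $d+1+\alpha q\ge k_v+\gamma$. Combining all the cases, including that of large $\omega h$, we get

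$$e_v\le C(\omega h)^{k_v+\gamma}(1+\Xi^D/\Theta)^\alpha. \tag{19}$$

The variable $\rho^{-1}$ has moments of every order below $\nu$, and $\Theta^{-1}$ has moments of every order below $\nu-k_v$. Each such moment stays bounded as $\nu$ increases. Our assumptions give $k_v+\gamma<\nu$ and $\alpha<\nu-k_v$. Independence of $\rho$ and $\Theta$, with Hölder's inequality to absorb the powers of $\Xi$, yields $\mathbb Ee_v\le C_\gamma h^{k_v+\gamma}$. Now (14) completes part (b).

For part (a), fix $\nu$ and a path on which $\mathbf Z$ has no zero. Then $\omega$ and $\|u\|_{C^2}$ are bounded on $T$. Replace $\eta$ in (18) by $1+\|G\|$. As in Appendix A.4, the inequality in the indicator extends, with a larger constant, to the points of $T_v$ within $h$ of $v$. We can thus bound the sum over vertices by an integral before applying Lemma 3.

Take $\alpha=1-1/(2D)$. For a face $T'$ of dimension $k\ge d$, and $q=k-d+1$, we obtain

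$$\sum_{v:\,T_v=T'}e_v\le Kh^{d+1-k}\int_{T'}\Big(\frac{h^q}{\Theta(s)}\Big)^\alpha ds\le Kh\int_{T'}\Theta(s)^{-\alpha}ds,$$

where $K$ depends on the path but not on the mesh. The last integral has finite mean, because $\alpha<1\le\nu-k$. Faces of dimension below $d$ contribute at most $Kh^2$. So $\widehat{\mathcal L}_d-\widetilde{\mathcal L}_d\to0$ almost surely. ∎

### A.6 Proof of Theorem 2

*Unbiasedness.* Choose unit vectors $z(v)$ whose inner products are the true correlations. The vertex values of $f_j$ have the law of $G_jz$. Taking expectations in (13), and using (3) and (10), gives $\mathbb E\widetilde{\mathcal L}_d=\mathcal L_d(\mathcal S)$.

For (b), use one infinite sequence $Z_1,Z_2,\ldots$ for all $\nu$. By (13), the variables $\mu_d(u(S))$, $\nu>D$, are conditional expectations of a single integrable variable. They are therefore uniformly integrable and have a common mean.

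As in Krishnan et al. (2017), apply the strong law in $C^2(T)$ to $Z_i^2$, $Z_i\dot Z_i$ and $\dot Z_i^\top\dot Z_i$. It shows that the metric $\dot u^\top\dot u$ converges almost surely to $\Lambda$ in $C^2(T)$. The LKCs of a Riemannian simplex are integrals over its faces of continuous functions of the metric and its first two derivatives. Hence $\mu_d(u(S))\to\mathcal L_d(S)$ almost surely, and this identifies the common mean.

*Minimum variance.* We use the method of Lehmann and Scheffé (1950). Let $Y(v)$ be the vector of observations at $v$. Let $U$ be the difference between any unbiased estimator and ours. Fix a law in the model and a finite set $P$ of observation points. Tilt that law by a density proportional to

$$\exp\Big\{\sum_{v\in P}a(v)^\top X^\top Y(v)+\sum_{v,w\in P}b(v,w)\,Y(v)^\top Y(w)\Big\},$$

where $a$ and $b$ are small.

Under the tilted law, the $Y_i$ are independent Gaussian fields with a common covariance and with means linear in $x_i$. The two laws are equivalent, so path regularity and non-degeneracy are preserved. The tilted law thus belongs to the model, and $U$ has mean zero under it. Uniqueness of Laplace transforms gives $\mathbb E(U\mid\mathcal F_P)=0$, where $\mathcal F_P$ is generated by $X^\top Y(v)$ and $Y(v)^\top Y(w)$ for $v,w\in P$.

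In (a), take $P$ to be the vertex set. Then $\widetilde{\mathcal L}_d$ is $\mathcal F_P$-measurable. In (b), let $P$ increase through the vertex sets of the edgewise subdivisions, and use martingale convergence. By Theorem 1, $\mu_d(u(S))$ is measurable for the limiting $\sigma$-field. In both cases our estimator is a conditional expectation of its competitor, and Jensen's inequality finishes the proof. ∎

### A.7 Proof of Theorem 3

Let $W_1,\dots,W_\nu$ be the white noises generating $\mathbf Z$, and let $\mathcal R$ act by rotating them. Write $\mathsf D$ for the Malliavin derivative, $J_q$ for projection on the $q$th Wiener chaos, and $\mathsf N=\sum_qqJ_q$. We use the following standard facts (Nourdin and Peccati 2012):

- $\|\mathsf DU\|_2^2=\sum_qq\|J_qU\|_2^2$, which implies the Poincaré inequality.
- All $L^t$ norms, $2\le t<\infty$, are equivalent on a fixed chaos.
- $\|\mathsf D\mathsf N^{-1}U\|_4\le\|\mathsf DU\|_4$ for centred $U$.

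We also use the Nourdin–Peccati bound (Nourdin 2013, Theorem 5.2). For a centred, non-constant $U$ with $\mathsf DU\in L^4$,

$$d_{TV}\big(U/\operatorname{sd}(U),N(0,1)\big)\le\frac{2\operatorname{sd}\langle\mathsf DU,\mathsf D\mathsf N^{-1}U\rangle}{\operatorname{Var}(U)}. \tag{20}$$

#### A.7.1 A gradient bound that is uniform in the mesh

Put $m=5D+1$ and $p_*=4+1/(2D)$. Let $U_T$ be the spherical estimator on the cell $T$, computed from $Z_1,\dots,Z_m$ only. By (13),

$$\widetilde{\mathcal L}_d=\sum_Tc_T\,\mathcal RU_T,$$

and $|c_T|\le A$ by (A3). In this step $\mathbf Z$ and $\Xi$ refer to these $m$ fields. We claim that

$$g_T=\sum_{v\in T}\Big\|\frac{\partial U_T}{\partial\mathbf Z(v)}\Big\|\quad\text{satisfies}\quad\|g_T\|_{p_*}\le C. \tag{21}$$

Move $\mathbf Z(v)$ by a vector $w$ with $\|w\|\le h^2$. This changes $g=G_jI\mathbf Z$ to $g+\lambda_vG_jw$. Suppose that the EC of the zero set changes. By Lemma 1(b), some top-dimensional simplex $F$ of $B_v$ has

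$$\operatorname{dist}(0,g(F^{<j}))\le C\|G_j\|\|w\|.$$

By Lemma 1(a), the linear part $L$ of $g|_F$ has $\operatorname{sv}_v(L)\le C\|G_j\|\Xi h$. So the coefficients of $g|_F$ lie in $E(C(1+\|G_j\|)\Xi,\|w\|)$.

These coefficients are $G_jH_F$, where the columns of $H_F$ are $\mathbf Z(v)$ and the derivatives of $I\mathbf Z|_F$. Apply (16) and Lemma 3(b) to the restriction of $G_j$ to the range of $H_F$. The EC changes by at most $C$. Dividing by $\|w\|$ and letting $w\to0$ gives

$$\Big\|\frac{\partial U_T}{\partial\mathbf Z(v)}\Big\|\le Ch^{k_v}\,\Xi^c\sum_{j\le D}\sum_F\det(H_F^\top H_F)^{-j/2}.$$

The $m$ rows of $H_F$ are independent Gaussian vectors of dimension at most $D+1$, with covariance eigenvalues at least $1/(2A)$. Hence $\det(H_F^\top H_F)^{-1/2}$ has bounded moments of every order below $m-D$. Since $Dp_*<m-D$, Hölder's inequality and (14) prove (21).

As a function of the finitely many underlying Gaussian coordinates, $U_T$ is bounded. It is smooth except where some simplex degenerates, which is an algebraic set of codimension at least $m-D\ge2$. It is therefore absolutely continuous on almost every coordinate line. By (21) it is Malliavin differentiable, with

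$$\mathsf DU_T=\sum_v\frac{\partial U_T}{\partial\mathbf Z(v)}\,\kappa(v,\cdot).$$

#### A.7.2 Localizing in space

For an integer $R\ge1$, let $\mathbb E_R$ be conditional expectation given the noises within distance $R$ of $T$. Put $\mathbb E_0=\mathbb E$ and $U_{T,R}=(\mathbb E_R-\mathbb E_{R-1})U_T$.

The norm of $\mathsf DU_T$ is at most $g_T$. By (A3), its part outside the $R$-neighbourhood of $T$ has norm at most $C_bR^{-b}g_T$, for every $b$. The Poincaré inequality in the outside noise gives $\|U_T-\mathbb E_RU_T\|_2\le C_bR^{-b}$. Also, $\mathbb E_R$ does not increase the $L^{p_*}$ norm of the derivative. Hence

$$\|U_{T,R}\|_2\le C_bR^{-b},\qquad\|\mathsf DU_{T,R}\|_{p_*}\le C. \tag{22}$$

#### A.7.3 Averaging over rotations

Let $U\in L^2$ depend only on $W_1,\dots,W_m$. Let $x$ be the operator norm of the upper left $m\times m$ block of $O$. The operator $\mathcal R$ is an orthogonal projection that commutes with each $J_q$. In the inner product of $J_qU$ with its rotation, the block acts once on each of the $q$ arguments of the chaos kernel. Therefore

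$$\|\mathcal RJ_qU\|_2^2\le\mathbb E(x^q)\,\|J_qU\|_2^2.$$

Obtain the first $m$ rows of $O$ by orthonormalizing a Gaussian matrix $(G^{(1)},G^{(2)})$, where $G^{(1)}$ is $m\times m$. Then

$$\frac{x^2}{1-x^2}\le\|G^{(1)}\|^2\operatorname{tr}\{(G^{(2)}G^{(2)\top})^{-1}\}.$$

The two factors on the right are independent. The trace is a sum of $m$ variables, each distributed as $1/\chi^2_{\nu-2m+1}$. It has finite mean because $\nu\ge2m+2$, and its moment of any fixed order $t$ is $O(\nu^{-t})$ as $\nu\to\infty$. Since $x\le1$, it follows that for each $q_0\ge1$,

$$\mathbb E\sup_{q\ge q_0}qx^q\le C_{q_0}\,\mathbb E\frac{x^{q_0}}{1-x^2}\le C_{q_0}\nu^{-q_0/2}.$$

Consequently

$$\Big\|\mathsf D\sum_{q\ge q_0}J_q\mathcal RU\Big\|_2\le C_{q_0}\,\nu^{-q_0/4}\,\|U\|_2. \tag{23}$$

Changing the sign of all the noises is one of the orthogonal transformations, so $\mathcal R$ removes the odd chaoses. Write $\mathcal RU_{T,R}=Q_{T,R}+V_{T,R}$, where $Q_{T,R}$ is the second chaos and $V_{T,R}$ contains the chaoses of order at least four. Then, for every $b$,

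$$\|\mathsf DQ_{T,R}\|_4\le C_b\nu^{-1/2}R^{-b},\qquad\|\mathsf DV_{T,R}\|_4\le C_b\nu^{-1}R^{-b}. \tag{24}$$

For the chaoses below any fixed order $q_0$, this follows from (22), (23) and equivalence of norms. The derivative of the remaining tail has $L^2$ norm at most $C_{q_0,b}\,\nu^{-q_0/4}R^{-b}$. Its $L^{p_*}$ norm is at most $C_{q_0}$, because $\mathcal R$ does not increase that norm and the lower chaoses are already controlled. Interpolation bounds its $L^4$ norm by $C_{q_0,b}(\nu^{-q_0/4}R^{-b})^\vartheta$, where $\vartheta>0$ depends only on $p_*$. Choose $q_0\ge4/\vartheta$. Since $b$ is arbitrary, (24) follows.

#### A.7.4 The variance

For fixed $R$, terms belonging to cells more than $2R$ apart are independent. Each cell is within $2R$ of at most $CR^{D'}$ others. By (24) and the Poincaré inequality,

$$\Big\|\sum_Tc_TV_{T,R}\Big\|_2^2\le C_bM\nu^{-2}R^{D'-2b}.$$

The same bound holds for $Q_{T,R}$, with $\nu^{-1}$ in place of $\nu^{-2}$. Sum the norms over $R$. The second chaos of $\widetilde{\mathcal L}_d$ then has variance at most $CM/\nu$, and the higher chaoses have total variance at most $CM/\nu^2$.

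It remains to identify the second chaos. Write the vertex values of $Z_i$ as $\Sigma_0\zeta_i$, where $\Sigma_0\Sigma_0^\top=\Sigma$, the matrix $\Sigma_0$ has full column rank, and $\zeta_i$ is standard Gaussian. Rotation invariance gives

$$J_2\widetilde{\mathcal L}_d=\nu^{-1}\sum_i(\zeta_i^\top H\zeta_i-\operatorname{tr}H)$$

for some symmetric $H$. Perturb the covariance of each $\zeta_i$ by $tB$, with $B$ symmetric. By Theorem 2(a), the mean of the estimator becomes $\Psi(\Sigma+t\Sigma_0B\Sigma_0^\top)$. The score at $t=0$ is $\frac12\sum_i(\zeta_i^\top B\zeta_i-\operatorname{tr}B)$. Differentiating the mean therefore gives

$$\operatorname{tr}(HB)=\operatorname{tr}(\Sigma_0^\top\nabla\Psi\,\Sigma_0B).$$

So $H=\Sigma_0^\top\nabla\Psi\,\Sigma_0$, and the second chaos has variance $2\operatorname{tr}(H^2)/\nu=\tau^2/\nu$. This proves (8) and the bound $\tau^2\le CM$.

#### A.7.5 The normal approximation

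Take $U=\sum_{T,R}c_T\mathcal RU_{T,R}$ in (20), and expand the inner product into the terms

$$\big\langle\mathsf D\mathcal RU_{T,R},\ \mathsf D\mathsf N^{-1}\mathcal RU_{T',R'}\big\rangle. \tag{25}$$

By (24), every part of (25) that involves a $V$ has $L^2$ norm at most $C_b\nu^{-3/2}(RR')^{-b}$.

For the remaining part, note that $Q_{T,R}$ is the average over $i$ of one second-chaos functional of $W_i$, whose $L^2$ norm is at most $C_bR^{-b}$. The part of (25) involving two $Q$'s is thus $\nu^{-2}$ times a sum of $\nu$ independent variables, each with $L^2$ norm at most $C_b(RR')^{-b}$. So (25) has standard deviation at most $C_b\nu^{-3/2}(RR')^{-b}$.

Fix $R$ and $R'$. The term (25) vanishes unless the two neighbourhoods overlap, and it depends only on the noise in their union. There are at most $CM(R+R')^{D'}$ non-zero terms, and each is independent of all but $C(R+R')^{2D'}$ of the others. Their weighted sum has standard deviation at most

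$$C_b\sqrt M\,\nu^{-3/2}(R+R')^{3D'/2}(RR')^{-b}.$$

Take $b$ large and sum over $R$ and $R'$. The numerator in (20) is at most $C\sqrt M\,\nu^{-3/2}$, and the denominator is at least $\tau^2/\nu$. This is (9).

Finally, fix $S$ and $\nu$ and let $h\to0$. By (21) and the $L^4$ form of the Gaussian Poincaré inequality, the centred estimators are bounded in $L^4$. The convergence in Theorem 1(b) therefore holds in $L^2$. The variances and the second chaoses converge, and so does $\tau^2$. Total variation distance is lower semicontinuous under weak convergence, so (8) and (9) both pass to the limit. ∎

### A.8 Proof of Corollary 1

Assumption (A3) holds with $\kappa(s,x)=(2/\pi)^{D/4}e^{-\|s-x\|^2}$. Also $\mathcal L_D(S)=k^D$ and $M\le Ck^D$.

Let $\bar Z=IZ/\operatorname{sd}(IZ)$, with metric $\bar\Lambda$, so that $\mathcal L_D(\mathcal S)=\int_S\det(\bar\Lambda)^{1/2}$. Adding $tz(s_1)z(s_2)$ to the covariance of $\bar Z$ and renormalizing changes the metric to

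$$\frac{\bar\Lambda+t\dot z^\top\dot z}{1+tz^2}+O(t^2).$$

By (7), $\tau^2$ is the variance of the quadratic form $\nabla\Psi$ evaluated at the vertex values of $Z$. Differentiating the volume in $t$ therefore gives

$$\tau^2=\operatorname{Var}\Big\{\frac12\int_S\big(\dot{\bar Z}\bar\Lambda^{-1}\dot{\bar Z}^\top-D\bar Z^2\big)\det(\bar\Lambda)^{1/2}ds\Big\}. \tag{26}$$

By Taylor's theorem, the covariances of $(\bar Z,\dot{\bar Z})$ between $s_1$ and $s_2$ differ from those of $(Z,\dot Z)$ by at most $Che^{-\|s_1-s_2\|^2/4}$. By Wick's formula, replacing $\bar Z$ by $Z$ and $\bar\Lambda$ by the identity changes (26) by $O(hk^D)$. The resulting integrand, including the factor $\frac12$, is stationary with covariance

$$\tfrac12\big\{\|x\|^4-2(D+1)\|x\|^2+D(D+1)\big\}e^{-\|x\|^2}$$

at lag $x$. Its integral over $\mathbb R^D$ is $D(D+2)\pi^{D/2}/8$. Hence $\tau^2/k^D$ tends to this constant, both on the meshes and in the continuum, and (8) gives the result. ∎
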